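# Shifted Parallel Polyhedral Projections: Optimal Superlinear Convergence under an Error Bound Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parallel Polyhedral Projection Method (3PM) of Barros, Guigues and Behling seeks a common point of $m$ closed convex sets in $\mathbb R^n$. It converges linearly under an error bound. Its superlinear convergence theorem requires a Slater point, smooth boundaries and a hypothesis on the iterates. We enlarge each iteration by a fixed number of projections of shifted points and remove all three requirements. The resulting method, S3PM, uses no problem constants and converges globally. For arbitrary closed convex sets, the error bound alone gives Q-superlinear convergence and the explicit estimate $\|x_k-\bar x\|\le\|x_1-\bar x\|\exp(-ck^2)$ for large $k$, where $c>0$ depends only on $m$ and $n$. The convergence is Q-quadratic under a second-order condition that allows nonsmooth sets. We also prove that no deterministic or randomized projection method improves the order $k^2$ in the exponent, even for three sets in the plane.

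## 1 Introduction

Let $U_1,\dots,U_m\subset\mathbb R^n$ be closed convex sets with a common point. We consider the convex feasibility problem

$$\text{find } \bar x\in U:=\bigcap_{i=1}^m U_i, \tag{1}$$

where each set is accessible through its orthogonal projection.

Many classical projection methods solve (1) at a linear rate when the distance to $U$ is bounded by a multiple of the largest distance to a set $U_i$ [2]. This *error bound* also gives linear convergence of the method 3PM of Barros, Guigues and Behling [1], which projects the iterate onto the intersection of $m$ supporting half-spaces. Their strongest result, [1, Theorem 2.12], gives superlinear convergence under three hypotheses:

- $U$ has nonempty interior, which implies the error bound;
- each boundary $\partial U_i$ is locally a differentiable manifold;
- the iterates eventually stay outside every $U_i$ whose boundary contains the limit.

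The closest earlier work is due to Pang [13, 14], whose scheme also keeps half-spaces from past iterations. For nonsmooth sets he proves $\|x_{k+p}-\bar x\|=o(\|x_k-\bar x\|)$, and a $p$-step quadratic rate under a second-order condition [14, Corollary 3.11]. This assumes a transversality condition stronger than the error bound, and $p$ is a packing number of the unit sphere, exponential in $n$. His one-step result [14, Corollary 3.12] concerns sets with a single normal direction at the limit.

The centralized circumcentered-reflection method converges superlinearly given a Slater point and smooth boundaries [5]. Bello-Cruz [6] recently proved that it is Q-quadratic for two sets with $C^2$ boundaries under an error bound, and for one such set and an affine subspace meeting its interior. Charisopoulos and Davis [9] obtain a superlinear improvement after up to $n$ sequential steps, under sharpness and either a uniform semismoothness condition or an isolated solution. When a Slater point exists, perturbed methods can even terminate finitely [11]. None of these results gives a one-step superlinear rate, or an explicit rate faster than linear, for arbitrary convex sets under the error bound alone.

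We obtain both with the *Shifted Parallel Polyhedral Projection Method* (S3PM). An iteration has three phases:

1. project $x_k$, and $4n$ shifted copies of $x_k$, onto each set $U_i$;
2. project $x_k$ onto the intersection of the resulting supporting half-spaces;
3. correct the shifts if a computable test shows that they were inadequate.

Our contributions are the following.

**Superlinear convergence under the error bound alone.** S3PM is Q-superlinear under the hypothesis that gives linear convergence in [1] (Theorem 2.12). The sets may be nonsmooth, their relative interiors may be disjoint, the limit need not be an isolated solution, and no condition is placed on the position of the iterates. Under Pang's second-order condition the rate is Q-quadratic in one step.

**An explicit rate.** After an explicit number of iterations, the error is at most $\|x_1-\bar x\|\exp(-ck^2)$, with $c$ of order $m^{-2}n^{-5}$ (Theorem 2.14). Accuracy $\varepsilon$ therefore costs $O(\sqrt{\log(1/\varepsilon)})$ projections.

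**A matching lower bound.** For every projection method there is a planar instance, with a global error bound, on which the error after $N$ projections exceeds $2^{-216N^2}$ for all large $N$ (Theorem 3.3).

Section 2 describes and analyzes S3PM, and shows why 3PM itself cannot have these properties. Section 3 proves the lower bound, and Section 4 discusses limitations.

### 1.1 Basic definitions and notation

For a nonempty closed convex set $X$, we write $P_X$ for the Euclidean projection onto $X$. Both $P_X$ and $I-P_X$ are nonexpansive, and for every $q$,

$$X\subset S_X(q):=\{z:\langle q-P_X(q),\,z-P_X(q)\rangle\le0\}. \tag{2}$$

The *residual* of a point $y$ is $r(y):=\max_i\operatorname{dist}(y,U_i)$. For $y\notin U$, let $i$ be the first index attaining this maximum, and define the unit vector $b(y):=(y-P_{U_i}(y))/r(y)$. By (2),

$$\langle b(y),\,y-u\rangle\ge r(y)\qquad\forall\,u\in U. \tag{3}$$

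Let $v_1,\dots,v_{2n}$ be the coordinate vectors of $\mathbb R^n$ and their negatives. The numbers $\lambda_l(y):=\max\{\langle b(y),v_l\rangle,0\}$ satisfy

$$b(y)=\sum_l\lambda_l(y)v_l,\qquad 0\le\lambda_l(y)\le1,\qquad\sum_l\lambda_l(y)\le\sqrt n. \tag{4}$$

We put

$$D:=2mn^2,\qquad L:=72nD^2=288m^2n^5 .$$

A vector $a\in\mathbb R^D$ is split into blocks $a_{il}\in\mathbb R^n$, with $1\le i\le m$ and $1\le l\le 2n$.

We use the central cut of the ellipsoid method [12, Section 3.1]. Let $E=\{z\in\mathbb R^D:(z-a)^TQ^{-1}(z-a)\le1\}$ and $W\neq0$. *Cutting $E$ by $W$* gives the ellipsoid $E^+$ with data

$$a^+=a-\frac{h}{D+1},\qquad Q^+=\frac{D^2}{D^2-1}\Big(Q-\frac{2hh^T}{D+1}\Big),\qquad h=\frac{QW}{\sqrt{W^TQW}} .$$

It satisfies

$$\{z\in E:\langle W,z-a\rangle\le0\}\subset E^+,\qquad \operatorname{vol}(E^+)<e^{-1/(2D)}\operatorname{vol}(E). \tag{5}$$

Cutting by $W=0$ leaves $E$ unchanged.

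## 2 Shifted Parallel Polyhedral Projection Method (S3PM)

### 2.1 S3PM method

The following observation motivates the method. Suppose that $a$ is normal to $U_i$ at a solution $\bar x$, so that $P_{U_i}(\bar x+ta)=\bar x$ for $t>0$. Let $p=P_{U_i}(x+ta)$, and let $g=(x+ta-p)/t$ be the normal vector produced by this projection. By nonexpansiveness,

$$0\le\langle g,p-\bar x\rangle\le\langle g-a,p-\bar x\rangle\le\|x-\bar x\|^2/t .$$

Thus a long shift in a normal direction yields a supporting hyperplane that passes very close to $\bar x$, whatever the shape of $U_i$. Shifting by normal vectors is familiar from Dykstra's algorithm [8]. Since the normals at $\bar x$ are unknown, we search for suitable shifts with an ellipsoid.

From now on, $r_k:=r(x_k)$.

**Definition 2.1** (Tracker)**.** A *tracker* consists of an integer *level* $K\ge4$, an ellipsoid $E\subset\mathbb R^D$ with center $a$, and a counter. To *reset* it is to make $E$ the unit ball and set the counter to zero. At iteration $k$, with $\theta:=e^{-K}$, the tracker produces

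$$t_k:=\frac{r_k}{\theta^4},\qquad q_{il}:=x_k+t_ka_{il},\qquad p_{il}:=P_{U_i}(q_{il}). \tag{6}$$

**Definition 2.2** (Misses, updates and cycles)**.** A tracker *misses* a point $y\notin U$ at iteration $k$ if

$$\langle a_{il},\,p_{il}-y\rangle\ \ge\ \theta^4\|p_{il}-y\|-\theta\,r(y)\qquad\text{for all } i,l. \tag{7}$$

To *update* it with $y$ is to add one to its counter and cut $E$ by the vector $W$ with blocks

$$W_{il}:=\frac{\lambda_l(y)}{r(y)}\,(p_{il}-y). \tag{8}$$

A *cycle* consists of the iterations from one reset to the next. It is *complete* if the counter reaches $8D^2K$.

The method runs two trackers. Tracker A raises its level only when forced to, and yields the Q-rates. Tracker B follows a fixed schedule, and yields the bound $\exp(-ck^2)$.

---

**S3PM**

0. Choose $x_1\in\mathbb R^n$ and set $k=1$. Give both trackers level $4$ and reset them. Compute $P_{U_i}(x_1)$ for all $i$, and stop if $x_1\in U$.
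1. For both trackers, compute the points (6).
2. Let $\Omega_k$ be the intersection of the sets $S_{U_i}(x_k)$ and of the sets $S_{U_i}(q_{il})$ of both trackers. Set $x_{k+1}=P_{\Omega_k}(x_k)$.
3. Compute $P_{U_i}(x_{k+1})$ for all $i$, and stop if $x_{k+1}\in U$.
4. Each tracker that misses $x_k$ or $x_{k+1}$ is updated once, with one of these two points that it misses.
5. If the cycle of A is complete, or if $\theta_A\|x_{k+1}-x_k\|>r_k$, add one to the level of A and reset A.
6. If the cycle of B is complete, reset B. If $k+1=4LK_B$, double the level $K_B$ and reset B.
7. Set $k\leftarrow k+1$ and return to step 1.

---

An iteration uses $(4n+1)m$ projections onto the sets, in two parallel rounds, and one projection onto a polyhedron with at most $(4n+1)m$ inequalities. The updates take $O(D^2)$ arithmetic operations. If the method stops, we extend $(x_k)$ by repeating its last term.

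### 2.2 Convergence analysis

#### 2.2.1 Convergence proof

The additional half-spaces contain $U$, so the standard arguments used in [1] still give global and linear convergence. We include them because we need the intermediate inequalities.

**Lemma 2.3** (Fejér monotonicity of S3PM)**.** *For all $k$ and all $u\in U$,*

$$\|x_{k+1}-u\|^2\le\|x_k-u\|^2-\|x_{k+1}-x_k\|^2,\qquad r_k\le\|x_{k+1}-x_k\|\le\operatorname{dist}(x_k,U). \tag{9}$$

*Proof.* By (2), $U\subset\Omega_k\subset S_{U_i}(x_k)$ for every $i$. The distance from $x_k$ to $S_{U_i}(x_k)$ equals $\operatorname{dist}(x_k,U_i)$, which gives the bounds on the step. Applying (2) to $\Omega_k$ gives $\langle x_k-x_{k+1},u-x_{k+1}\rangle\le0$, and the first inequality follows by expanding $\|x_k-u\|^2$. ∎

**Theorem 2.4** (Global convergence of S3PM)**.** *The sequence $(x_k)$ converges to some $\bar x\in U$. The errors $d_k:=\|x_k-\bar x\|$ are nonincreasing, and*

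$$d_k\le2\operatorname{dist}(x_k,U),\qquad \langle u-\bar x,\,x_k-\bar x\rangle\le\tfrac12d_k^2\quad\forall\,u\in U. \tag{10}$$

*Proof.* By (9), the sequence is bounded and $\sum_k r_k^2<\infty$. It therefore has a cluster point $\bar x\in U$. Since $\|x_k-\bar x\|$ is nonincreasing, $x_k\to\bar x$. Passing to the limit in the monotonicity relation gives $\|\bar x-u\|\le\|x_k-u\|$ for $u\in U$. The choice $u=P_U(x_k)$ and the triangle inequality give the first part of (10). Squaring and expanding gives the second. ∎

The second part of (10) says that $x_k-\bar x$ is asymptotically normal to $U$ at $\bar x$, a known property of Fejér monotone sequences [4].

#### 2.2.2 Linear convergence of S3PM

**Definition 2.5** (Error bound condition)**.** The error bound holds at $\bar x\in U$ if there are $\omega\in(0,1)$ and a neighborhood $V$ of $\bar x$ such that

$$\omega\operatorname{dist}(x,U)\le r(x)\qquad\forall\,x\in V. \tag{EB}$$

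This is the condition of [1, Definition 2.7]. It holds when the sets are polyhedra or their relative interiors meet [3], and also in other situations, such as the one in Section 3.

In the rest of Section 2.2 we assume (EB) at the limit $\bar x$. We fix $k_0\ge1$ such that $V$ contains the closed ball with center $\bar x$ and radius $d_{k_0}$. If (EB) holds globally, we may take $k_0=1$.

**Proposition 2.6** (Linear convergence of S3PM)**.** *For $k\ge k_0$,*

$$d_k\le\frac{2r_k}{\omega},\qquad\|x_{k+1}-x_k\|\le\frac{r_k}{\omega},\qquad d_{k+1}\le e^{-\omega^2/8}d_k. \tag{11}$$

*Proof.* The first two bounds combine (EB) with (10) and (9). Then (9) gives $d_{k+1}^2\le d_k^2-r_k^2\le(1-\omega^2/4)d_k^2$. ∎

#### 2.2.3 Superlinear convergence of S3PM

We first show that an iteration without a miss contracts the residual strongly. We then bound the number of misses. The lemmas apply to either tracker.

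**Lemma 2.7** (Contraction in the absence of a miss)**.** *If a tracker does not miss $x_{k+1}\notin U$ at iteration $k$, and $\theta\|x_{k+1}-x_k\|\le r_k$, then $r_{k+1}\le\theta r_k$.*

*Proof.* Choose $i,l$ for which (7) fails at $y=x_{k+1}$. Put $w=p_{il}-x_{k+1}$ and $s=x_k-x_{k+1}$. The inclusion $x_{k+1}\in S_{U_i}(q_{il})$ reads $\langle t_ka_{il}+s-w,\,w\rangle\ge0$. Using $\theta^4=r_k/t_k$ and $r_k\le\|s\|\le r_k/\theta$, we get

$$\theta r_{k+1}<\theta^4\|w\|-\langle a_{il},w\rangle\le\frac{(r_k+\|s\|)\|w\|-\|w\|^2}{t_k}\le\frac{(r_k+\|s\|)^2}{4t_k}\le\frac{\|s\|^2}{t_k}\le\theta^2r_k .\qquad∎$$

The next lemma produces an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [15].

**Lemma 2.8** (Certificate of a complete cycle)**.** *Let $W^1,\dots,W^H$, with $H=8D^2K$, be the vectors (8) of a complete cycle of level $K$. There are weights $\mu_j\ge0$, summing to one, such that*

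$$\Big\|\sum_j\mu_jW^j\Big\|\le2m\sqrt n\,\theta .$$

*Proof.* Let $\bar W$ be the point of least norm in the convex hull of the $W^j$, and suppose that $\|\bar W\|>2m\sqrt n\,\theta$. Put $c=-\bar W/(2\|\bar W\|)$. Since $\langle W^j,\bar W\rangle\ge\|\bar W\|^2$, we have $\langle W^j,c\rangle<-m\sqrt n\,\theta$ for all $j$. In particular, no $W^j$ vanishes.

The ball $\mathcal B$ with center $c$ and radius $\theta^4$ lies in the unit ball. Let $z\in\mathcal B$, and let $a$, $y$, $p_{il}$ be the data of the $j$th update. Every block of $z-c$ has norm at most $\theta^4$, so (7) and (4) give

$$\langle W^j,z-a\rangle=\langle W^j,c\rangle+\sum_{i,l}\frac{\lambda_l(y)}{r(y)}\big\langle p_{il}-y,\,(z-c)_{il}-a_{il}\big\rangle\le\langle W^j,c\rangle+m\sqrt n\,\theta<0 .$$

By (5), $\mathcal B$ is contained in the ellipsoid obtained after all $H$ cuts. Relative to the unit ball, that ellipsoid has volume less than $e^{-H/(2D)}=\theta^{4D}$. This is the relative volume of $\mathcal B$, a contradiction. ∎

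We also need a simple case of the linear programming bound for spherical codes [10].

**Lemma 2.9** (Almost non-acute families)**.** *If $w_1,\dots,w_N\in\mathbb R^n$ are unit vectors with $\langle w_j,w_{j'}\rangle\le1/(2n)$ for $j\ne j'$, then $N\le4n$.*

*Proof.* Put $s_{jj'}=\langle w_j,w_{j'}\rangle$. Then $\sum s_{jj'}=\|\sum_jw_j\|^2\ge0$. The $n\times n$ matrix $\sum_jw_jw_j^T$ has trace $N$ and squared Frobenius norm $\sum s_{jj'}^2$, so $\sum s_{jj'}^2\ge N^2/n$. Therefore

$$\frac{N^2}{2n}\le\sum_{j,j'}(s_{jj'}+1)\Big(s_{jj'}-\frac1{2n}\Big)\le2N,$$

where the last inequality holds because the terms with $j\ne j'$ are nonpositive. ∎

Define

$$K_0:=\max\Big\{1,\frac1{\omega^2D^2}\Big\}\,\ln\frac{64mn^3}{\omega^2}.$$

Then $K_0>4$, and every level $K\ge K_0$ satisfies

$$\theta=e^{-K}\le\frac{\omega^2}{64mn^3},\qquad e^{-\omega^2D^2K}\le\frac{\omega^2}{64n^3}. \tag{12}$$

Call a cycle *regular* if it is complete, begins at an iteration $k\ge k_0$, and has level at least $K_0$. The following lemma is the central step of the analysis.

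**Lemma 2.10** (Number of regular cycles)**.** *Over the whole run, each tracker has at most $8n$ regular cycles.*

*Proof.* **Step 1: a vector attached to each regular cycle.** Let $y^j$ and $p^j_{il}$ be the points used in the $j$th update of the cycle, and let $\mu_j$ be given by Lemma 2.8. Put

$$\nu_{lj}:=\frac{\mu_j\lambda_l(y^j)}{r(y^j)},\qquad z_l:=\sum_j\nu_{lj}(y^j-\bar x).$$

By (4) and (3),

$$\sum_l\langle v_l,z_l\rangle=\sum_j\mu_j\frac{\langle b(y^j),y^j-\bar x\rangle}{r(y^j)}\ge1 .$$

Hence some $l$ has $\|z_l\|\ge1/(2n)$. Fix this $l$, and write $z=z_l$, $\nu_j=\nu_{lj}$ and $M=\sum_j\nu_j>0$. Each $y^j$ is an iterate with index at least $k_0$, so (11) applies to it. We thus have

$$\|z\|\ge\frac1{2n},\qquad\sum_j\nu_j\|y^j-\bar x\|\le\frac2\omega. \tag{13}$$

Consider the convex combinations

$$\hat y:=\frac1M\sum_j\nu_jy^j=\bar x+\frac zM,\qquad\hat p_i:=\frac1M\sum_j\nu_jp^j_{il}\in U_i .$$

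The vector $M(\hat p_i-\hat y)$ is block $(i,l)$ of $\sum_j\mu_jW^j$. Therefore $M\,r(\hat y)\le2m\sqrt n\,\theta$. Since $\|\hat y-\bar x\|\le d_{k_0}$, we may apply (EB) at $\hat y$. With $u:=P_U(\hat y)$, and using (12), we obtain

$$\|z-M(u-\bar x)\|=M\operatorname{dist}(\hat y,U)\le\frac{2m\sqrt n\,\theta}{\omega}\le\frac1{8n^2}. \tag{14}$$

**Step 2: comparison of two cycles.** Take two regular cycles with another regular cycle between them, and mark the data of the later one with primes. Put

$$\delta:=\min_j\|y^j-\bar x\|>0,\qquad\delta':=\max_j\|y'^j-\bar x\| .$$

If the earlier cycle ends at iteration $k$, its points $y^j$ are iterates with index at most $k+1$. The intermediate cycle lasts at least $8D^2K_0$ iterations, so the points $y'^j$ have index at least $k+1+8D^2K_0$. By (11) and (12),

$$\frac{\delta'}{\delta}\le e^{-\omega^2D^2K_0}\le\frac{\omega^2}{64n^3}.$$

From (13) we have $M\le2/(\omega\delta)$. From (10), and (13) for the later cycle,

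$$\langle u-\bar x,z'\rangle\le\frac12\sum_j\nu'_j\|y'^j-\bar x\|^2\le\frac{\delta'}\omega .$$

Combining these bounds with (14) yields

$$\langle z,z'\rangle\le\frac{\|z'\|}{8n^2}+\frac{2\delta'}{\omega^2\delta}\le\frac{\|z'\|}{8n^2}+\frac1{32n^3}.$$

Both vectors have norm at least $1/(2n)$, so

$$\frac{\langle z,z'\rangle}{\|z\|\,\|z'\|}\le\frac1{4n}+\frac1{8n}<\frac1{2n}.$$

If there were $8n+1$ regular cycles, the odd-numbered ones would give $4n+1$ unit vectors contradicting Lemma 2.9. ∎

In place of smoothness, we use the following property of all closed convex sets.

**Proposition 2.11** (Conical derivative of the projection)**.** *Let $X$ be closed and convex, let $\bar x\in X$, and let $T$ be the tangent cone to $X$ at $\bar x$. As $t\downarrow0$,*

$$\frac{P_X(\bar x+tz)-\bar x}{t}\to P_T(z),$$

*uniformly for $z$ in bounded sets. Moreover, $\langle z-P_T(z),P_T(z)\rangle=0$.*

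*Proof.* Pointwise convergence is a theorem of Zarantonello [16]. It is uniform on bounded sets because all the maps are nonexpansive in $z$. The identity follows by testing (2) for $T$ at the points $0$ and $2P_T(z)$. ∎

Following Pang [14, Definition 3.5], we say that $X$ has the *second-order supporting hyperplane* (SOSH) property at $\bar x$ if, for some constant $C$,

$$\langle g,p-\bar x\rangle\le C\|g\|\,\|p-\bar x\|^2$$

whenever $p\in X$ is close to $\bar x$ and $g$ is normal to $X$ at $p$.

We can now prove the first main result. Its last step compares normals from consecutive iterations, an idea also used in [14, Theorem 3.10].

**Theorem 2.12** (Superlinear convergence of S3PM)**.** *Let $U_1,\dots,U_m$ be arbitrary closed convex sets with a common point, and assume (EB) at the limit $\bar x$ of the S3PM sequence. Then either the method stops at a point of $U$, or*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}=0 .$$

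*If every $U_i$ also has the SOSH property at $\bar x$, then $\|x_{k+1}-\bar x\|=O(\|x_k-\bar x\|^2)$.*

*Proof.* Assume that the method does not stop. All quantities below refer to tracker A.

**Step 1: the tracker becomes constant.** Suppose that A is reset infinitely often. Then eventually $K\ge K_0$ and $k\ge k_0$, so that $\theta\|x_{k+1}-x_k\|\le r_k$ by (11) and (12). All cycles that begin after this time are regular, which contradicts Lemma 2.10.

Thus A is reset finitely often, and after its last reset it is updated fewer than $8D^2K$ times. Consequently, for all large $k$, the data $\theta$ and $a$ are constant, A misses neither $x_k$ nor $x_{k+1}$ at iteration $k$, and $\theta\|x_{k+1}-x_k\|\le r_k$. We consider only such $k$. Lemma 2.7 gives $r_{k+1}\le\theta r_k$, and hence

$$d_k\le\sum_{j\ge k}\|x_{j+1}-x_j\|\le\frac{r_k}{\theta(1-\theta)}\le\frac{2r_k}\theta. \tag{15}$$

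**Step 2: the normals vary little.** Fix $i,l$. Write $q^k,p^k$ for the points (6) at iteration $k$, and put

$$g^k:=\frac{q^k-p^k}{t_k},\qquad z^k:=a_{il}+\frac{x_k-\bar x}{t_k}.$$

Then $q^k=\bar x+t_kz^k$ and $t_k\to0$. By (15), $\|z^k-a_{il}\|\le2\theta^3$. With $T$ the tangent cone to $U_i$ at $\bar x$, Proposition 2.11 gives

$$\frac{p^k-\bar x}{t_k}=P_T(z^k)+o(1),\qquad g^k=z^k-P_T(z^k)+o(1).$$

We use the orthogonality in that proposition and the nonexpansiveness of $I-P_T$. For large $k$ they give

$$\langle g^k,p^k-\bar x\rangle=o(t_k),\qquad\|g^{k+1}-g^k\|\le4\theta^3+o(1)\le5\theta^3. \tag{16}$$

These estimates hold simultaneously for the finitely many pairs $(i,l)$.

**Step 3: the new error is small.** At iteration $k+1$, the tracker does not miss $x_{k+1}$. Choose a pair $(i,l)$ for which (7) fails there, and put $w=p^{k+1}-x_{k+1}$. Then $g^{k+1}=a_{il}-w/t_{k+1}$, and $\langle g^{k+1},p^{k+1}-\bar x\rangle\ge0$ by (2). Therefore

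$$\begin{aligned}\langle g^{k+1},x_{k+1}-\bar x\rangle&\ge-\langle a_{il},w\rangle+\frac{\|w\|^2}{t_{k+1}}>\theta r_{k+1}-\theta^4\|w\|+\frac{\|w\|^2}{t_{k+1}}\\&\ge\theta r_{k+1}-\frac{\theta^8t_{k+1}}4=\Big(\theta-\frac{\theta^4}4\Big)r_{k+1}.\end{aligned}$$

Using (15), (16) and $\theta\le e^{-4}$, we deduce that

$$\langle g^k,x_{k+1}-\bar x\rangle\ge\Big(\theta-\frac{\theta^4}4-10\theta^2\Big)r_{k+1}\ge\frac\theta2\,r_{k+1}\ge\frac{\theta^2}4\,d_{k+1}.$$

On the other hand, $x_{k+1}\in\Omega_k$ gives $\langle g^k,x_{k+1}-p^k\rangle\le0$. Restoring the indices, we have proved

$$d_{k+1}\le\frac4{\theta^2}\max_{i,l}\,\langle g^k_{il},\,p^k_{il}-\bar x\rangle. \tag{17}$$

Since $t_k\le d_k/\theta^4$, (16) and (17) give $d_{k+1}=o(d_k)$.

Finally, the vectors $g^k_{il}$ are bounded and $\|p^k_{il}-\bar x\|=O(t_k)$ by Step 2. Under the SOSH property, the right side of (17) is therefore $O(d_k^2)$. ∎

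**Remark 2.13** (Sets with the SOSH property)**.** Suppose that $X=\{x:G(x)\in\mathcal K\}$ near $\bar x$, where $\mathcal K$ is a closed convex cone, $G$ is $C^2$, $G(\bar x)=0$ and $G'(\bar x)$ is surjective. A normal at a nearby point $p$ has the form $g=G'(p)^T\eta$, with $\langle\eta,G(p)\rangle=0$ and $\|\eta\|=O(\|g\|)$. Hence

$$\langle g,p-\bar x\rangle=\langle\eta,\,G'(p)(p-\bar x)-G(p)\rangle=O(\|g\|\,\|p-\bar x\|^2).$$

Polyhedra, sets with $C^2$ boundary, second-order cones and the positive semidefinite cone have such a description at every point (see [7, Section 3.4.4]). In particular, the quadratic rate covers semidefinite feasibility under (EB) at limits of any rank, whereas [6] treats corank one.

#### 2.2.4 An explicit rate for S3PM

Theorem 2.12 does not say how fast the error ratios tend to zero for general sets. Tracker B supplies a bound that does not depend on their shape.

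**Theorem 2.14** (Explicit rate of S3PM)**.** *Let $U_1,\dots,U_m$ be arbitrary closed convex sets with a common point, and assume (EB) at the limit $\bar x$ of the S3PM sequence. With $L=288m^2n^5$,*

$$\|x_k-\bar x\|\le\|x_1-\bar x\|\,\exp\Big(-\frac{k^2}{128L}\Big)\qquad\text{for all } k\ge\max\{4k_0,\,8LK_0\}.$$

*Proof.* We may assume $x_k\notin U$. Let $K$ be the power of two with $4LK\le k<8LK$. Then $K>K_0>4$ and $2LK>k/4\ge k_0$.

Tracker B is reset just before iteration $2LK$, and it has level $K$ during the $2LK$ iterations $j$ with $2LK\le j<4LK$. Every cycle completed in this range is regular. By Lemma 2.10, the number of updates of B in this range is at most

$$(8n+1)\cdot8D^2K\le LK .$$

So at least $LK$ of these iterations have no miss. At each of them, (11) and (12) give $\theta\|x_{j+1}-x_j\|\le r_j$, and Lemma 2.7 applies. Since $\theta\le\omega^2/4$, we get

$$d_{j+1}\le\frac{2r_{j+1}}\omega\le\frac{2\theta}\omega\,d_j\le e^{-K/2}d_j .$$

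At all other iterations $d_{j+1}\le d_j$. Thus $d_k\le d_{4LK}\le d_1\exp(-LK^2/2)$, and $K>k/(8L)$ finishes the proof. ∎

If (EB) holds globally, S3PM therefore reduces the error by a factor $\varepsilon\in(0,1)$ within

$$O\Big(n\big(m^2n^4+\omega^{-2}\big)\ln\frac{2mn}\omega\;+\;mn^{5/2}\sqrt{\ln(1/\varepsilon)}\Big) \tag{18}$$

iterations, where the implied constant is absolute.

### 2.3 3PM as the case of zero shifts

If the shifts $a_{il}$ are held at zero, then $\Omega_k$ is the polyhedron of [1] and the method reduces to 3PM. The shifts cannot be omitted, as the following instance of [1, Proposition 2.15] shows.

Take $U_1=\{(s,y):y\le0\}$, $U_2=\{(s,y):y\ge s\}$ and $x_1=(1,0)$. Each 3PM iterate lies in one of the sets and is projected onto the other. The sequence is

$$(1,0),\ (\tfrac12,\tfrac12),\ (\tfrac12,0),\ (\tfrac14,\tfrac14),\ \dots$$

and every error ratio equals $1/\sqrt2$. Here the boundaries are smooth and $U$ has nonempty interior. The hypothesis on the iterates in [1, Theorem 2.12] therefore cannot be dropped without changing the method.

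## 3 A lower bound for projection methods

### 3.1 A family of planar instances

We construct sets in which both the solution and the nearby boundary slopes encode a binary sequence. On average, one projection will reveal only a bounded number of its digits.

For $j\ge1$ put $\alpha_j=8^{-j}$, $\beta_j=64^{-j^2}$ and $\ell_j=\beta_j/100$. Note that $48\beta_{j+1}/\alpha_j\le\ell_j$. Given $\xi=(\xi_1,\xi_2,\dots)\in\{0,1\}^{\mathbb N}$, define

$$c_j=\sum_{h\le j}\xi_h\beta_h,\qquad\sigma_j=\sum_{h\le j}\xi_h\alpha_h,$$

with limits $c$ and $\sigma\in[0,1/7]$. For $h>j$ we have $0\le c_h-c_j\le2\beta_{j+1}$ and $0\le\sigma_h-\sigma_j\le\alpha_j/7$, and the same bounds hold for the limits. The functions

$$f_j^\pm(s):=(\sigma_j\pm1)(s-c_j)+\frac{\alpha_j}2|s-c_j|-8\beta_{j+1}$$

are convex, with slopes of absolute value less than $2$. The polyhedra

$$C_j^\pm:=\{(s,y):y\ge f_h^\pm(s)\text{ for all }h\le j\}$$

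depend only on $\xi_1,\dots,\xi_j$. With $C^\pm:=\bigcap_jC_j^\pm$, the instance attached to $\xi$ is

$$U_1=C^+,\qquad U_2=C^-,\qquad U_3=\{(s,y):y\le0\}. \tag{19}$$

**Lemma 3.1** (Global error bound)**.** *The sets (19) meet exactly at $\bar x=(c,0)$, and $\|x-\bar x\|\le5\,r(x)$ for every $x\in\mathbb R^2$.*

*Proof.* We have $f_j^\pm(c)\le4\beta_{j+1}-8\beta_{j+1}<0$, so $\bar x\in U$. Letting $j\to\infty$ shows that $C^\pm\subset\{(s,y):y\ge(\sigma\pm1)(s-c)\}$.

Let $x=(s,y)$ and $r=r(x)$. Then $y\le r$, and $(\sigma\pm1)(s-c)-y\le2r$ for both signs. Hence $\frac67|s-c|\le y+2r$. This gives $|y|\le2r$ and $|s-c|\le\frac72r$, so $\|x-\bar x\|\le5r$. ∎

### 3.2 Complexity analysis

For $q=(q_1,q_2)$ put $\tau_q:=\max\{-q_2,0\}$, and define

$$Z_j^\pm:=\Big\{q:\ |q_1-c_j-\tau_q(\sigma_j\pm1)|<\tfrac12(\beta_j+\tau_q\alpha_j)\Big\}.$$

These sets also depend only on $\xi_1,\dots,\xi_j$.

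**Lemma 3.2** (Information in one projection)**.** *Fix $q\in\mathbb R^2$, $j\ge1$ and a sign.*

1. *Given $\xi_1,\dots,\xi_{j-1}$, we have $q\in Z_j^\pm$ for at most one value of $\xi_j$.*
2. *If $q\notin Z_j^\pm$, then $P_{C^\pm}(q)=P_{C_j^\pm}(q)$.*
3. *If $q\notin Z_j^\pm$, then $\|q-\bar x\|>\beta_j/8$.*

*Proof.* We drop the superscript $\pm$.

(1) Changing $\xi_j$ changes $c_j+\tau_q\sigma_j$ by $\beta_j+\tau_q\alpha_j$. The strict inequality defining $Z_j$ therefore cannot hold for both values.

(2) Let $p=(s,y)=P_{C_j}(q)$. If $p\in C$, then $p=P_C(q)$. We assume $p\notin C$ and show that $q\in Z_j$.

There is $h>j$ with $f_j(s)\le y<f_h(s)$. Replacing $c_h$ by $c_j$ in $f_h$ changes its value by at most $4\beta_{j+1}$. Hence

$$0<f_h(s)-f_j(s)\le\Big(\frac17+\frac1{16}-\frac12\Big)\alpha_j|s-c_j|+12\beta_{j+1}\le12\beta_{j+1}-\frac{\alpha_j}4|s-c_j| .$$

It follows that $|s-c_j|<\ell_j$. Since $8\beta_{j+1}\le\ell_j$, we also get

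$$-3\ell_j\le f_j(s)\le y<f_h(s)\le3\ell_j .$$

For $i<j$ we have

$$f_i(s)\le2(\ell_j+2\beta_{i+1})-8\beta_{i+1}\le2\ell_j-4\beta_j<y .$$

So only the two linear pieces of $f_j$ can be active at $p$. Consequently $q-p=\tau(\gamma,-1)$, with $\tau\ge0$ and $|\gamma-(\sigma_j\pm1)|\le\alpha_j/2$. From $\tau=y-q_2\ge0$ we obtain $|\tau-\tau_q|\le|y|\le3\ell_j$. Therefore

$$|q_1-c_j-\tau_q(\sigma_j\pm1)|\le|s-c_j|+|\gamma|\,|\tau-\tau_q|+\frac{\tau_q\alpha_j}2\le7\ell_j+\frac{\tau_q\alpha_j}2 .$$

As $7\ell_j<\beta_j/2$, we conclude that $q\in Z_j$.

(3) If $\|q-\bar x\|\le\beta_j/8$, then $\tau_q\le\beta_j/8$ and

$$|q_1-c_j-\tau_q(\sigma_j\pm1)|\le\frac{\beta_j}8+2\beta_{j+1}+\frac{\beta_j}4<\frac{\beta_j}2 ,$$

so $q\in Z_j$. ∎

By a *projection method* we mean any measurable rule, possibly randomized, that repeatedly chooses an index $i$ and a point $q$ and receives $P_{U_i}(q)$. After $N$ such calls it outputs a point $y_N$. Its memory, its arithmetic and the location of its queries are unrestricted. A method that stops is regarded as repeating its last call and output.

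**Theorem 3.3** (Optimality of the order $k^2$)**.** *Run any projection method on (19), with independent uniformly distributed digits $\xi_j$. For every $N\ge1$,*

$$\mathbb P\big(\operatorname{dist}(y_N,U)\le2^{-216N^2}\big)\le(64/81)^N. \tag{20}$$

*Moreover, there is a fixed instance (19) on which, almost surely, $\operatorname{dist}(y_N,U)>2^{-216N^2}$ for all large $N$.*

*Proof.* Fix the random seed of the method. After its $N$th call, insert an extra call to $P_{U_1}$ at $y_N$, whose answer is ignored. This is call number $2N$ of the enlarged sequence.

We define stopping times $J_0=0\le J_1\le\cdots$ for the digit sequence, such that the first $\nu$ answers are determined by $\xi_1,\dots,\xi_{J_\nu}$. Given $J_{\nu-1}$ and the digits up to that index, the set and the point $q$ of call $\nu$ are determined. If the set is $U_3$, put $J_\nu=J_{\nu-1}$. If it is $C^\pm$, put

$$J_\nu:=\min\{j>J_{\nu-1}:q\notin Z_j^\pm\}.$$

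By Lemma 3.2(1), the conditional probability that $J_\nu-J_{\nu-1}>h$ is at most $2^{-h}$ for each integer $h\ge0$. In particular, $J_\nu$ is almost surely finite. By Lemma 3.2(2), the answer is determined by the first $J_\nu$ digits, as required.

Comparison with a geometric distribution shows that the conditional expectation of $(3/2)^{J_\nu-J_{\nu-1}}$ is at most $\sum_{h\ge1}(3/4)^h=3$. Markov's inequality then gives

$$\mathbb P(J_{2N}\ge6N)\le3^{2N}(2/3)^{6N}=(64/81)^N .$$

By construction, $y_N\notin Z^+_{J_{2N}}$. If $J_{2N}<6N$, Lemma 3.2(3) yields

$$\|y_N-\bar x\|>\beta_{6N-1}/8\ge\beta_{6N}=2^{-216N^2}.$$

Averaging over the seed proves (20).

By the Borel–Cantelli lemma, for almost every pair of seed and digit sequence, the event in (20) occurs for only finitely many $N$. Fubini's theorem provides a digit sequence for which this holds for almost every seed. ∎

The construction extends to all $n\ge2$ and $m\ge3$, by taking products with $\mathbb R^{n-2}$ and adding copies of $\mathbb R^n$. Fix such $n$ and $m$, and fix $\omega\le1/5$. Consider the problems that satisfy (EB) globally with constant $\omega$ and have a solution in the unit ball. By (18) and (20), the worst-case number of projections needed to come within distance $\varepsilon$ of $U$ on this class is

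$$\Theta\big(\sqrt{\log(1/\varepsilon)}\big)\qquad\text{as }\varepsilon\downarrow0 .$$

## 4 Concluding Remarks

With a fixed number of shifted projections per iteration, the error bound that gives linear convergence of 3PM already gives Q-superlinear convergence. It also gives an error of order $\exp(-ck^2)$, which is the best order that projections can achieve under this hypothesis.

These results concern convergence order and oracle complexity. They assume exact projections, the constants in Theorem 2.14 are large, and we make no claim about practical running times. The optimal dependence on $m$ and $n$ remains open, as does the question of whether the ellipsoids can be replaced by a cheaper update with the same guarantees.
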